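\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tow}{\stackrel{w}{\rightarrow}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lin}{Lin}

\title[]{On the distance to normality of the self-normalized sample mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In practice a sample mean is standardized by a quantity computed from the data. We show that the Kolmogorov distance between the resulting self-normalized sum and the standard normal law is at least a constant times an index built from the first four Winsorized moments. This holds for every sample size and for arbitrary independent observations, without moment, symmetry or negligibility assumptions, and without an additive error term. It also holds for random vectors normalized by the Cholesky factor. The constant, which we do not compute, depends only on the dimension. Under a Cram\'er-type condition the index gives a matching upper bound. A recent univariate limit theorem of Li, Liu, Shao, Shi, and Xu, which is used in the proof, is thereby turned into an inequality of optimal order and extended to all dimensions. For the inflated variance model, with a target distribution that has finite variance and an absolutely continuous component, we obtain the exact order of the distance to normality, uniformly over all patterns of contamination.
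\end{abstract}

\maketitle

\section{Introduction}

Consider independent observations with a common mean, some of which have a much larger variance than the others. Berckmoes and Molenberghs (2015) studied the sample mean in this situation, standardized by its true standard deviation. They bounded its asymptotic Kolmogorov distance to the normal law from above by the Lindeberg index. In their Question 2 they asked for a useful bound from below, which would show that the index describes the damage done by the contamination.

The true standard deviation depends on the unknown pattern of contamination. Tests and confidence intervals are therefore based on Student's statistic or, equivalently, on the self-normalized sum
\[
T=\frac{X_1+\dots+X_n}{\sqrt{X_1^2+\dots+X_n^2}},
\]
where the hypothesized mean has been subtracted from each observation. We take up the question for this statistic. The Lindeberg index cannot answer it: two contamination patterns may have the same Lindeberg index although $T$ is asymptotically normal for only one of them (Theorem \ref{thm:example}).

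We introduce another index $\delta$, defined for arbitrary independent observations. Our main result (Theorem \ref{thm:lower}) is that the Kolmogorov distance $K$ between $T$ and a standard normal variable $\xi$ always satisfies $K(T,\xi)\geq c\,\delta$, with an absolute constant $c>0$. In particular, with another absolute constant,
\begin{equation}\label{eq:intro}
\sup_{x}\bigl|\PP[T\leq x]-\PP[\xi\leq x]\bigr|\;\geq\;c\,\E\left[\frac{X_1^4+\dots+X_n^4}{(X_1^2+\dots+X_n^2)^2}\right].
\end{equation}
Nothing is assumed besides independence. For random vectors in $\R^d$, normalized by the Cholesky factor, the same holds with $c$ depending only on $d$. Conversely, $\delta$ always bounds the error for smooth, rapidly decreasing test functions (Theorem \ref{thm:expansion}). Under a Cram\'er-type condition it also bounds the Kolmogorov distance (Theorem \ref{thm:upper}), which is then of the exact order $\delta$.

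The closest earlier result is that of Li, Liu, Shao, Shi, and Xu (2026). They proved that the right side of \eqref{eq:intro} tends to $0$ whenever the left side does, settling a conjecture of Shao (2018). We use their theorem at one point. What we add is the linear inequality, the index which gives the exact order, and the passage to higher dimensions. For $d\geq2$ we know of no earlier necessary and sufficient condition for asymptotic normality that covers all independent arrays (Theorem \ref{thm:LF}).

Section 2 sets out the notation and defines the index. Section 3 reviews the earlier theory. The general results are proved in section 4. In section 5 they are applied to the inflated variance model and to the example of Berckmoes and Molenberghs (2015). Section 6 lists two open questions.

\section{Formal framework}

Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$. They need not have a mean. Put
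\[
S=\sum_{k=1}^nX_k,\qquad V=\sum_{k=1}^nX_kX_k^\top.
\]
Let $\mathcal L$ be the group of lower triangular $d\times d$ matrices with positive diagonal. The Cholesky factor of a positive definite matrix $v$ is the unique $L(v)\in\mathcal L$ with $L(v)L(v)^\top=v$. The self-normalized sum is
\[
T=L(V)^{-1}S,
\]
with $T=0$ if $V$ is singular. Since $L(BvB^\top)=BL(v)$ for $B\in\mathcal L$, it does not change when every $X_k$ is replaced by $BX_k$. Throughout, $\xi\sim N(0,I)$ and
\[
K(T,\xi)=\sup_{x\in\R^d}\bigl|\PP[T\leq x]-\PP[\xi\leq x]\bigr|,
\]
where the inequalities are coordinatewise.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and a dot for the corresponding bilinear product. Let $\chi(x)=x/\max(1,|x|)$. For $B\in\mathcal L$ put $Y_k=\chi(BX_k)$ and
\[
M_0=\sum_{k}|\E[Y_k]|^2,\qquad M_j=\sum_k\E[Y_k^{\otimes j}]\quad(j=1,2,3),\qquad M_4=\sum_k\E[|Y_k|^4].
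\]
Our index is
\begin{equation}\label{eq:index}
\delta=\inf_{B\in\mathcal L}\delta(B),\qquad\delta(B)=M_0+|M_1|+|M_2-I|+|M_3|+M_4.
\end{equation}
Letting $B\to0$ shows that $\delta\leq\sqrt d$. Notice that terms of opposite sign may cancel in $M_1$ and $M_3$.

The letters $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise they depend only on $d$. We write $x\asymp y$ for $cy\leq x\leq Cy$. By an array we mean a sequence of finite rows, each consisting of independent random vectors. The row number is suppressed, and limits are taken along the rows.

\section{Approximate and self-normalized central limit theory}

In this section $d=1$, unless stated otherwise. For an array of centered variables whose variances add up to $1$ in each row, the Lindeberg index is
\[
\Lin=\sup_{r>0}\,\limsup\sum_k\E[X_k^2;|X_k|\geq r].
\]
Berckmoes, Lowen, and Van Casteren (2013) showed that $\limsup K(S,\xi)\leq\Lin$ if the largest variance in a row tends to $0$. For $B=1$ and $0<r<1$, each of the five terms in \eqref{eq:index} is at most $r+\sum_k\E[X_k^2;|X_k|\geq r]$. Hence $\limsup\delta\leq5\Lin$.

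The form of $\delta$ is modeled on Hall and Barbour (1984). They bounded a similar combination of truncated moments by a multiple of $K(S,\xi)+\sum_k(\E[X_k^2])^2$. The second term cannot be dropped, as normal summands show. Hall and Wang (2004) found the leading term of the error for Student's statistic, for identically distributed observations with a fixed law in the domain of attraction of the normal law. This determines the rate up to an additive term $n^{-1/2}$, or $n^{-1}$ under a smoothness condition. Theorem \ref{thm:expansion} below is a version of their leading term for arbitrary independent vectors and smooth test functions. Upper bounds for observations with different laws are due to Bentkus, Bloznelis, and G\"otze (1996) and, for Hotelling's statistic, to Liu, Shao, Shi, and Xu (2026).

Necessary conditions for $T\tow\xi$ were found by Gin\'e, G\"otze, and Mason (1997) for identically distributed observations and by Egorov (1996) for symmetric ones. For identically distributed vectors, see Gin\'e and G\"otze (2004) and Wang and Zhou (2026). The only result from this literature that we use is the following.

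\begin{thm}[Li et al.\ 2026]\label{thm:Li}
Consider an array of real random variables with $\PP[V=0]\to0$. If $S/\sqrt V\tow N(0,1)$, then $\max_k|X_k|/\sqrt V\toP0$.
\end{thm}

They take the $n$-th row to have length $n$. Appending zeros and repeating rows reduces any array to that form.

\section{Lower and upper bounds for the distance to normality}

We first treat the case in which the index is small. Fix $B\in\mathcal L$ and suppose that
\[
\varepsilon=\delta(B)\leq1/8.
\]
By invariance we may assume that $B=I$. Put
\[
a_k=\E[Y_k],\qquad\Gamma_k=\E[Y_kY_k^\top],\qquad e_k=|a_k|^2+\E[|Y_k|^4].
\]
Then $0<\sum_ke_k\leq\varepsilon$ and
\begin{equation}\label{eq:basic}
|a_k|\leq e_k^{1/2},\quad|\Gamma_k|\leq e_k^{1/2},\quad|\E[Y_k^{\otimes3}]|\leq e_k^{3/4},\quad\PP[|X_k|>1]\leq e_k.
\end{equation}

We use Lindeberg's replacement method in the operator form of Trotter (1959). Let $h(s,v)$ be a smooth function of a vector $s$ and a symmetric matrix $v$. Write $\|h\|_r$ for the largest supremum norm of its derivatives of order $0,\dots,r$. With $N_k\sim N(0,\Gamma_k)$, define
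\begin{align*}
P_kh(s,v)&=\E[h(s+X_k,v+X_kX_k^\top)],\\
G_kh(s,v)&=\E[h(s+a_k+N_k,v+\Gamma_k)],
\end{align*}
and
\[
\Delta_k=P_k-G_k,\qquad\Delta=\sum_k\Delta_k,\qquad R_\tau=\prod_k(G_k+\tau\Delta_k)\quad(0\leq\tau\leq1).
\]
These operators commute with each other and with differentiation. Each factor of $R_\tau$ is convolution with a probability measure, and hence a contraction. The sum of the absolute third moments can be of order $\sqrt\varepsilon$, so the terms $\Delta_k$ must be added before they are estimated.

\begin{lem}\label{lem:operator}
If $\varepsilon\leq1/8$, then $\|\Delta h\|_0\leq C\varepsilon\|h\|_4$ and
\[
\|(R_1-R_0-\Delta R_0)h\|_0\leq C\varepsilon^{5/4}\|h\|_{12}.
\]
\end{lem}

\begin{proof}
Put $\mathcal A_kh=a_k\cdot\partial_sh+\Gamma_k\cdot(\frac12\partial_s^2h+\partial_vh)$. Replacing $X_k$ by $Y_k$ changes $P_kh$ by at most $2e_k\|h\|_0$. Taylor's formula for $y\mapsto h(s+y,v+yy^\top)$ on the unit ball therefore gives
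\[
P_kh=h+\mathcal A_kh+\E[Y_k^{\otimes3}]\cdot\mathcal Dh+O(e_k\|h\|_4),
\]
where $\mathcal D$ is a differential operator of order $3$ with constant coefficients which does not depend on $k$. The odd moments of $N_k$ vanish, so \eqref{eq:basic} also gives
\[
G_kh=h+\mathcal A_kh+O(e_k\|h\|_4).
\]
Summing the differences yields $\|\Delta h\|_0\leq C(|M_3|+\sum_ke_k)\|h\|_4$, which is the first claim. Moreover,
\[
\|\Delta_kh\|_0\leq Ce_k^{3/4}\|h\|_4,\qquad\|(\mathrm{Id}-G_k-\tau\Delta_k)h\|_0\leq Ce_k^{1/2}\|h\|_4.
\]

Let $R_\tau^{(k)}$ be $R_\tau$ without its $k$-th factor. Then
\begin{equation}\label{eq:interpolation}
\frac{d}{d\tau}R_\tau=\sum_kR_\tau^{(k)}\Delta_k=R_\tau\Delta+\sum_kR_\tau^{(k)}(\mathrm{Id}-G_k-\tau\Delta_k)\Delta_k.
\end{equation}
Applied to $h$, the last sum is bounded by $C\sum_ke_k^{5/4}\|h\|_8\leq C\varepsilon^{5/4}\|h\|_8$. Integration gives $\|(R_\tau-R_0)h\|_0\leq C\varepsilon\|h\|_8$. With $\Delta h$ in place of $h$, this yields
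\[
\|(R_\tau-R_0)\Delta h\|_0\leq C\varepsilon^2\|h\|_{12}.
\]
A second integration of \eqref{eq:interpolation} now proves the lemma.
\end{proof}

For a Schwartz function $f$ on $\R^d$, put $f_j=\E[\nabla^jf(\xi)]$. For $|w|\leq1$, let $\Psi_f(w)$ be the mean of $f$ under $N(w,I-ww^\top)$. Finally, put $w(x)=L(I+xx^\top)^{-1}x$. Since $|w(x)|^2=|x|^2/(1+|x|^2)$,
\begin{equation}\label{eq:w}
\tfrac12|\chi(x)|^2\leq|w(x)|^2\leq|\chi(x)|^2.
\end{equation}
Expanding $L(\cdot)^{-1}$ at $I$, we find a linear map $\mathcal Q$ such that, on all of $\R^d$,
\begin{equation}\label{eq:wexp}
w(x)=\chi(x)+\mathcal Q\bigl(\chi(x)^{\otimes3}\bigr)+O(|\chi(x)|^4).
\end{equation}
The characteristic function of $N(w,I-ww^\top)$ at $t$ is $e^{-|t|^2/2}e^{iy+y^2/2}$, with $y=t\cdot w$, and the Taylor series of $e^{iy+y^2/2}$ starts with $1+iy-\frac13(iy)^3$. By Fourier inversion, $\Psi_f$ is smooth on the closed unit ball and
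\begin{equation}\label{eq:Psi}
\Psi_f(w)=\Psi_f(0)+w\cdot f_1-\tfrac13w^{\otimes3}\cdot f_3+O(|w|^4).
\end{equation}

\begin{thm}\label{thm:expansion}
Let $f$ be a Schwartz function and put $D(f)=\E[f(T)]-\E[f(\xi)]$. If $B=I$ and $\varepsilon\leq1/8$, then, with constants depending only on $f$,
\begin{equation}\label{eq:general}
D(f)=(M_1+\mathcal QM_3)\cdot f_1-\tfrac13M_3\cdot f_3+O(M_0+M_4+\varepsilon^{5/4}).
\end{equation}
If moreover $f$ is even, then
\begin{equation}\label{eq:even}
D(f)=\sum_k\E\bigl[\Psi_f(w(X_k))-\Psi_f(0)\bigr]-\tfrac12\sum_ka_k^\top f_2a_k+O(\varepsilon^{5/4}).
\end{equation}
Consequently, $|D(f)|\leq C_f\,\delta$ for all independent $X_1,\dots,X_n$.
\end{thm}

\begin{proof}
Let $\rho$ be a smooth function on the symmetric matrices, with values in $[0,1]$ and bounded derivatives, which equals $1$ if $v\succeq I/2$ and vanishes unless $v\succeq I/4$. Put $h(s,v)=\rho(v)f(L(v)^{-1}s)$.

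All derivatives of $h$ are bounded. To see this at a point $(s_0,v_0)$ with $v_0\succeq I/4$, make the change of variables $(s,v)\mapsto(As,AvA^\top)$ with $A=L(v_0)^{-1}$. It has bounded norm and leaves $f(L(v)^{-1}s)$ invariant. At $v=I$ the derivatives of this function are bounded uniformly in $s$, because $f$ is a Schwartz function.

Next we show that
\begin{equation}\label{eq:smallV}
\PP[V\not\succeq I/2]\leq C\varepsilon^2.
\end{equation}
We have $V\succeq W=\sum_kY_kY_k^\top$. For a unit vector $u$, the variable $u^\top Wu$ has mean at least $7/8$. It is a sum of independent nonnegative terms whose second moments add up to at most $\varepsilon$. Chernoff's bound, with $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, gives $\PP[u^\top Wu<3/4]\leq e^{-1/(128\varepsilon)}$. Also,
\[
\PP[\tr W>1/\varepsilon]\leq\varepsilon^2\E[(\tr W)^2]\leq C\varepsilon^2.
\]
If $\tr W\leq1/\varepsilon$ and $u^\top Wu\geq3/4$ on an $\varepsilon/8$-net of the unit sphere, then $W\succeq I/2$. There is such a net with at most $C\varepsilon^{-d}$ points, and \eqref{eq:smallV} follows.

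Thus $R_1h(0,0)=\E[f(T)]+O(\varepsilon^2)$. On the other hand,
\[
R_0h(s,v)=\E[h(s+M_1+L(M_2)\xi,\,v+M_2)].
\]
Hence
\[
R_0h(0,0)=\E[f(\xi+L(M_2)^{-1}M_1)]=\E[f(\xi)]+M_1\cdot f_1+O(\varepsilon^2).
\]
Furthermore, $\|R_0h-g\|_4=O(\varepsilon)$ for $g(s,v)=\E[h(s+\xi,v+I)]$, so that $\Delta R_0h=\Delta g+O(\varepsilon^2)$.

The vector $L(I+xx^\top)^{-1}(x+\xi)$ is normal with mean $w(x)$ and covariance $I-w(x)w(x)^\top$. Therefore $P_kg(0,0)=\E[\Psi_f(w(X_k))]$. Similarly, $G_kg(0,0)=\E[f(\xi+\tilde a_k)]$, where $\tilde a_k=L(I+\Gamma_k)^{-1}a_k=a_k+O(e_k)$. Lemma \ref{lem:operator} now gives
\[
D(f)=M_1\cdot f_1+\sum_k\Bigl(\E[\Psi_f(w(X_k))]-\E[f(\xi+\tilde a_k)]\Bigr)+O(\varepsilon^{5/4}).
\]
In general $\E[f(\xi+\tilde a_k)]=\Psi_f(0)+a_k\cdot f_1+O(e_k)$. Together with \eqref{eq:wexp} and \eqref{eq:Psi}, this proves \eqref{eq:general}. If $f$ is even, then $f_1=0$ and the same expectation is $\Psi_f(0)+\frac12a_k^\top f_2a_k+O(e_k^{3/2})$. This proves \eqref{eq:even}.

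Finally, \eqref{eq:general} gives $|D(f)|\leq C_f\delta(B)$ when $\delta(B)\leq1/8$, and this bound is trivial otherwise. Take the infimum over $B$.
\end{proof}

The next step is to show that the different contributions to the error cannot cancel for all test functions.

\begin{thm}\label{thm:local}
There is $\delta_0>0$, depending only on $d$, such that $K(T,\xi)\geq c\,\delta$ whenever $\delta\leq\delta_0$.
\end{thm}

\begin{proof}
Let $B=I$ and $\varepsilon\leq1/8$ as above, and write $K=K(T,\xi)$. Integration by parts gives $|D(f)|\leq K\int|\partial_1\cdots\partial_df|$. We apply this to finitely many functions $f$, which depend only on $d$.

Let $\theta$ be a random vector with a smooth radial density supported in the unit ball, and put
\[
f(x)=\E\bigl[e^{|\theta|^2/2}\cos(\theta\cdot x)-4e^{|\theta|^2/8}\cos(\theta\cdot x/2)\bigr].
\]
This is an even Schwartz function with $f_2=0$. With $m(y)=1-e^{y^2/2}\cos y$, we have
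\[
\Psi_f(0)-\Psi_f(w)=\E[m(\theta\cdot w)-4m(\theta\cdot w/2)].
\]
Now $m'(y)=e^{y^2/2}\int_0^yt\sin t\,dt$, and $\frac56t\leq\sin t\leq t$ on $[0,1]$. So, for $|y|\leq1$,
\[
m(y)-4m(y/2)\geq\Bigl(\frac56-\frac{e^{1/8}}4\Bigr)\frac{y^4}{12}\geq\frac{y^4}{24}.
\]
Hence $\Psi_f(0)-\Psi_f(w)\geq c|w|^4$ on the whole unit ball. By \eqref{eq:w} and \eqref{eq:even},
\[
M_4\leq C(K+\varepsilon^{5/4}).
\]

The entries of $f_1,f_2,f_3$ are Hermite coefficients of $f$. By linear independence of the Hermite polynomials, these symmetric tensors can be prescribed freely. Take an even $f$ with $f_2=I$. Then \eqref{eq:Psi} and \eqref{eq:even} give $M_0\leq C(K+M_4+\varepsilon^{5/4})$. Next use \eqref{eq:general} with $f_1=0$ and $f_3$ running through a basis, and then with $f_1$ running through a basis. Altogether,
\begin{equation}\label{eq:four}
M_0+|M_1|+|M_3|+M_4\leq C(K+\varepsilon^{5/4}).
\end{equation}

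It remains to deal with $M_2$. Put $B'=L(M_2)^{-1}$, which has operator norm at most $2$. The bounded vectors $\chi(B'X_k)$ and $B'Y_k$ coincide if $|X_k|\leq1/2$, and $\sum_k\PP[|X_k|>1/2]\leq16M_4$. Since $B'M_2B'^\top=I$, it follows that $\delta(B')$ is at most a constant times the left side of \eqref{eq:four}.

We have shown that $\delta\leq C(K+\delta(B)^{5/4})$ for every $B$ with $\delta(B)\leq1/8$. If $\delta<1/8$, this gives $\delta\leq C(K+\delta^{5/4})$. For small $\delta$ the last term can be absorbed in the left side.
\end{proof}

To remove the restriction $\delta\leq\delta_0$, we need a multivariate counterpart of Theorem \ref{thm:Li}. We prepare it with two lemmas. The first is a relative stability statement of a familiar kind (compare Shao 2018).

\begin{lem}\label{lem:stability}
Consider an array of nonnegative variables $U_k$, with row sums $U$. If $\PP[U=0]\to0$ and $\max_kU_k/U\toP0$, then $U/b\toP1$, where $b$ is a median of $U$.
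\end{lem}

\begin{proof}
Eventually $b>0$, and we rescale so that $b=1$. Fix $r>0$. The events
\[
\Bigl\{U_j>r,\ \max_{k\neq j}U_k\leq r,\ \sum_{k\neq j}U_k\leq1\Bigr\}
\]
are disjoint, and each implies $\max_kU_k/U\geq r/(1+r)$. By independence,
\[
\PP\bigl[\max_kU_k\leq r,\ U\leq1\bigr]\sum_j\PP[U_j>r]\to0.
\]
The first factor is at least $\frac12-o(1)$, so the second tends to $0$. This remains true if $r\to0$ slowly enough. Then $U$ agrees with $\sum_k\min(U_k,r)$ with probability tending to $1$. If $m$ is the mean of the latter sum, its variance is at most $rm$. Thus $U=m+o_{\PP}(\sqrt m)$. As $1$ is a median of $U$, we get $m\to1$.
\end{proof}

The last coordinate of $T$ is a self-normalized sum of least squares residuals, which are dependent. The second lemma allows us to replace the fitted regression coefficient by a deterministic one, even though no moments are available.

\begin{lem}\label{lem:regression}
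Consider an array $X_k=(\zeta_k,y_k)\in\R^{d-1}\times\R$ such that $\max_k|\zeta_k|\toP0$ and $\PP[V\text{ is singular}]\to0$. For $\gamma\in\R^{d-1}$ put
\[
r_k=y_k-\gamma\cdot\zeta_k,\qquad Q=\sum_kr_k^2,\qquad J=\sum_kr_k\zeta_k.
\]
Then a deterministic $\gamma$ can be chosen in each row so that $J/\sqrt Q\toP0$.
\end{lem}

\begin{proof}
Truncating each $\zeta_k$ changes the rows only on events of vanishing probability. We may therefore assume that $|\zeta_k|\leq\eta$ for all $k$, with deterministic $\eta\to0$. Fix $p\in(0,1)$ and consider a row in which $\PP[V\text{ is singular}]<p$.

The function $\phi(\gamma,t)=\E[e^{-tQ}]$ is continuous. Choose $t_0>0$ with $\phi(0,t_0)\geq p$. Since $Q\geq\lambda_{\min}(V)(1+|\gamma|^2)$, the set
\[
\{(\gamma,t):t\geq t_0,\ \phi(\gamma,t)\geq p\}
\]
is compact. Take a point of it with maximal $t$. By continuity, $\phi(\gamma,t)=p$ and $\gamma$ maximizes $\phi(\cdot,t)$. Multiplying the $y_k$ and $\gamma$ by $\sqrt t$, we may assume that $t=1$. Differentiation in $\gamma$ is allowed because $Je^{-Q}$ is bounded. We obtain
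\[
\E[e^{-Q}]=p,\qquad\E[Je^{-Q}]=0.
\]

Put $\phi_k=\E[e^{-r_k^2}]$, and tilt the law of $X_k$ by the density $e^{-r_k^2}/\phi_k$. Independently for each $k$, keep $X_k$ with conditional probability $e^{-r_k^2}$, and otherwise replace it by an independent draw from the tilted law. The resulting vectors are independent and have the tilted laws. Let $\tilde J$ and $\tilde Q$ be the sums formed from them, and let $N$ be the number of replacements. Then
\[
\E[N]=\sum_k(1-\phi_k)\leq\log\frac1p,\qquad\E[\tilde Q]=\frac{\E[Qe^{-Q}]}p\leq\frac1p.
\]
Also $\E[\tilde J]=0$, so independence gives $\E[|\tilde J|^2]\leq\eta^2\E[\tilde Q]\leq\eta^2/p$.

On the event $Q\geq1$, the Cauchy--Schwarz inequality gives
\[
\frac{|J|}{\sqrt Q}\leq|\tilde J|+\eta\sqrt N\Bigl(1+\sqrt{\tilde Q}\Bigr),
\]
and the right side tends to $0$ in probability. Moreover, $\PP[Q<1]\leq e\,\E[e^{-Q}]=ep$. Hence $\limsup\PP[|J|>p\sqrt Q]\leq ep$. Letting $p\to0$ slowly along the rows proves the lemma.
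\end{proof}

\begin{thm}\label{thm:LF}
For an array in $\R^d$, with $T=L(V)^{-1}S$, we have $T\tow\xi$ if and only if $\delta\to0$.
\end{thm}

\begin{proof}
Sufficiency follows from the last assertion of Theorem \ref{thm:expansion}. Suppose that $T\tow\xi$. Then $\PP[V\text{ is singular}]\leq\PP[T=0]\to0$. We show by induction on $d$ that deterministic matrices $B\in\mathcal L$ can be chosen so that
\begin{equation}\label{eq:claim}
BVB^\top\toP I,\qquad\max_k|BX_k|\toP0.
\end{equation}
For $d=1$ this follows from Theorem \ref{thm:Li} and Lemma \ref{lem:stability}.

Let $d\geq2$ and write $X_k=(\zeta_k,y_k)$. When $V$ is invertible, the first $d-1$ coordinates of $T$ form the self-normalized sum of the $\zeta_k$. By the induction hypothesis and invariance, we may assume that $A=\sum_k\zeta_k\zeta_k^\top\toP I$ and $\max_k|\zeta_k|\toP0$. Then $\sum_k\zeta_k$ is tight. Choose $\gamma$ as in Lemma \ref{lem:regression}. The map $(\zeta_k,y_k)\mapsto(\zeta_k,r_k)$ belongs to $\mathcal L$, so the last coordinate of $T$ is
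\[
\frac{\sum_kr_k-J^\top A^{-1}\sum_k\zeta_k}{\sqrt{Q-J^\top A^{-1}J}}.
\]
Since $J/\sqrt Q\toP0$, we conclude that $\sum_kr_k/\sqrt Q\tow N(0,1)$. The $r_k$ are independent, so the case $d=1$ provides constants $b$ with $Q/b\toP1$ and $\max_k|r_k|/\sqrt b\toP0$. Then also $J/\sqrt b\toP0$, and the vectors $(\zeta_k,r_k/\sqrt b)$ satisfy \eqref{eq:claim}.

Now assume, as we may, that \eqref{eq:claim} holds with $B=I$. By independence, $\sum_k\PP[|X_k|>r]\to0$ for every $r>0$. Hence $W=\sum_kY_kY_k^\top\toP I$. The variance of $\tr W$ is at most its mean $\tr M_2$, so Chebyshev's inequality shows that $\tr M_2$ is bounded. From
\[
\sum_k\E[|Y_k|^3]\leq r\tr M_2+\sum_k\PP[|X_k|>r]
\]
we get $M_3\to0$ and $M_4\to0$. As $\E[|W-M_2|^2]\leq M_4$, also $M_2\to I$.

Finally, $S=L(V)T\tow\xi$, and therefore $\sum_kY_k\tow\xi$. The centered sums $\sum_kY_k-M_1$ have bounded fourth moments. It follows that $M_1$ is bounded and that the first two moments of $\sum_kY_k$ converge to those of $\xi$. This says that $M_1\to0$ and $\tr M_2-M_0\to d$. Thus $M_0\to0$, and $\delta\leq\delta(I)\to0$.
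\end{proof}

We can now prove the main result. Let $\lambda_k=X_k^\top V^{-1}X_k$ be the leverage of the $k$-th observation, with $\lambda_k=0$ if $V$ is singular.

\begin{thm}\label{thm:lower}
For each $d$ there is $c>0$ such that, for every $n$ and all independent random vectors $X_1,\dots,X_n$ in $\R^d$, the sum $T=L(V)^{-1}S$ satisfies
\[
K(T,\xi)\geq c\,\delta\qquad\text{and}\qquad K(T,\xi)\geq c\,\E\Bigl[\sum_{k=1}^n\lambda_k^2\Bigr].
\]
\end{thm}

\begin{proof}
By Theorem \ref{thm:LF}, the infimum of $K(T,\xi)$ over all finite independent families with $\delta\geq\delta_0$ is positive. Since $\delta\leq\sqrt d$, the first inequality holds for these families. For all others it is Theorem \ref{thm:local}.

For the second inequality it suffices to show that $\E[\sum_k\lambda_k^2]\leq C\delta(B)$ for every $B$. Since $\sum_k\lambda_k^2\leq d$, we may assume that $\delta(B)\leq1/8$, and by invariance that $B=I$. By \eqref{eq:basic} and \eqref{eq:smallV}, outside an event of probability $C\delta(B)$ we have $V\succeq I/2$ and $X_k=Y_k$ for all $k$. There $\lambda_k^2\leq4|Y_k|^4$, and the claim follows.
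\end{proof}

\begin{rem}
For $d=1$ the second inequality is \eqref{eq:intro}. One cannot replace $K(T,\xi)$ by the distance between $T^2$ and $\xi^2$. Indeed, take $X_1=-1/(1+|\xi|)$ and $X_2=\dots=X_n=1/(n-1)$. Then $T\to|\xi|$, while $\lambda_1\to1$.
\end{rem}

A matching upper bound requires some smoothness. For independent random signs, $\delta$ is of order $1/n$, whereas $T$ has atoms of order $1/\sqrt n$. For $\kappa\in(0,1]$, we say that a random vector $X$ satisfies $(C_\kappa)$ if
\[
\bigl|\E\bigl[e^{i(u\cdot X+X^\top HX)}\bigr]\bigr|\leq1-\kappa\,\E\bigl[\min\bigl(1,(u\cdot X)^2\bigr)\bigr]
\]
for all vectors $u$ and all symmetric matrices $H$. This form of Cram\'er's condition is preserved, with the same $\kappa$, under linear maps and under mixtures.

\begin{thm}\label{thm:upper}
If the independent vectors $X_1,\dots,X_n$ all satisfy $(C_\kappa)$, then
\[
c\,\delta\leq K(T,\xi)\leq C\delta,
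\]
where $c$ depends only on $d$, and $C$ only on $d$ and $\kappa$.
\end{thm}

\begin{proof}
Only the upper bound is left, and constants may now depend on $\kappa$. It suffices to prove that $K(T,\xi)\leq C\varepsilon$ when $B=I$ and $\varepsilon=\delta(I)$ is smaller than a constant of our choice.

We first compare transforms. Let $z=\theta+iu$, where $\theta,u\in\R^d$ and $|\theta|=1$. Let $H$ be symmetric and put $m=1+|u|+|H|$. The function $\exp(z\cdot s-\tr v+iH\cdot v)$ is an eigenfunction of $P_k$ and of $G_k$. The eigenvalues are
\[
\varphi_k=\E\bigl[\omega(X_k)e^{i(u\cdot X_k+X_k^\top HX_k)}\bigr]\qquad\text{and}\qquad\psi_k=e^{\ell_k},
\]
where
\[
\omega(x)=e^{\theta\cdot x-|x|^2},\qquad\ell_k=z\cdot a_k+\tfrac12z^\top\Gamma_kz-\tr\Gamma_k+iH\cdot\Gamma_k.
\]
Here $\omega$ is bounded, $\operatorname{Re}\ell_k\leq1$ and $|\ell_k|\leq Cm^2e_k^{1/2}$. Thus $\psi_k=1+\ell_k+O(m^4e_k)$. Expanding $\varphi_k$ as in Lemma \ref{lem:operator}, we get
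\begin{equation}\label{eq:eigen}
\begin{gathered}
|\varphi_k-1|+|\psi_k-1|\leq Cm^4e_k^{1/2},\qquad|\varphi_k-\psi_k|\leq Cm^4e_k^{3/4},\\
\Bigl|\sum_k(\varphi_k-\psi_k)\Bigr|\leq Cm^4\varepsilon.
\end{gathered}
\end{equation}

Put $A_k=\E[\min(1,(u\cdot Y_k)^2)]$ and let $\alpha$ be an argument of $\varphi_k$. Since $\omega\geq e^{-2}$ on the unit ball, condition $(C_\kappa)$ gives
\begin{align*}
\E[\omega(X_k)]-|\varphi_k|&=\E\bigl[\omega(X_k)\bigl(1-\cos(u\cdot X_k+X_k^\top HX_k-\alpha)\bigr)\bigr]\\
&\geq e^{-2}\bigl(\kappa A_k-2\PP[|X_k|>1]\bigr).
\end{align*}
Also $\E[\omega(X_k)]\leq1+\theta\cdot a_k+C\tr\Gamma_k$ and $\operatorname{Re}\ell_k\leq\theta\cdot a_k-A_k/2$. Hence
\[
\max(|\varphi_k|,|\psi_k|)\leq\exp(\theta\cdot a_k+C\tr\Gamma_k-cA_k).
\]
The right side is bounded away from $0$. The product of these bounds is therefore at most $C\exp(-c\sum_kA_k)$, even if one factor is omitted. The inequality $\min(1,y)\geq y-y^2/4$ gives $\sum_kA_k\geq|u|^2/2$ for $|u|^2\leq1/\varepsilon$, and $A_k$ is nondecreasing along rays. Inserting these estimates and \eqref{eq:eigen} into the scalar version of \eqref{eq:interpolation}, we obtain
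\begin{equation}\label{eq:transform}
\Bigl|\prod_k\varphi_k-\prod_k\psi_k\Bigr|\leq C\varepsilon\,m^8e^{-c\min(|u|^2,1/\varepsilon)}.
\end{equation}

Now let $\rho$ be a smooth function with values in $[0,1]$ which equals $1$ near $I$ and is supported where $|L(v)-I|\leq1/2$. For small $\varepsilon$ we have $\rho(M_2)=1$, and \eqref{eq:basic} and Chebyshev's inequality give $\E[1-\rho(V)]\leq C\varepsilon$. Let $U$ be independent of everything else, with a smooth density supported in the unit ball. Define
\begin{align*}
\nu_1(A)&=\E\bigl[\rho(V);\,L(V)^{-1}(S+\varepsilon U)\in A\bigr],\\
\nu_0(A)&=\PP\bigl[\xi+L(M_2)^{-1}(M_1+\varepsilon U)\in A\bigr].
\end{align*}
The density of $\varepsilon U$ at $y$ is $(2\pi)^{-d}\int e^{-z\cdot y}\E[e^{\varepsilon z\cdot U}]\,du$. For $x\neq0$ take $\theta=x/|x|$ and write
\[
g_{x,u}(v)=\rho(v)\det L(v)\,e^{\tr v-z\cdot L(v)x}=\int\hat g_{x,u}(H)e^{iH\cdot v}\,dH.
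\]
By Fubini's theorem, the density of $\nu_1-\nu_0$ at $x$ is
\begin{equation}\label{eq:density}
(2\pi)^{-d}\iint\E[e^{\varepsilon z\cdot U}]\,\hat g_{x,u}(H)\Bigl(\prod_k\varphi_k-\prod_k\psi_k\Bigr)\,dH\,du.
\end{equation}

On the compact support of $\rho$ we have $\theta\cdot L(v)x\geq|x|/2$. Bounding the derivatives of $g_{x,u}$ up to order $r=d^2+9$ therefore gives
\[
\int(1+|H|)^8|\hat g_{x,u}(H)|\,dH\leq C(1+|u|)^r(1+|x|)^re^{-|x|/2}.
\]
Furthermore, $|\E[e^{\varepsilon z\cdot U}]|\leq C(1+\varepsilon|u|)^{-j}$ for $j=r+d+9$, and
\[
\int\frac{(1+|u|)^{r+8}}{(1+\varepsilon|u|)^j}\,e^{-c\min(|u|^2,1/\varepsilon)}\,du\leq C+C\varepsilon^{-j}e^{-c/\varepsilon}\leq C.
\]
By \eqref{eq:transform}, the modulus of \eqref{eq:density} is at most $C\varepsilon(1+|x|)^re^{-|x|/2}$. So $\nu_1-\nu_0$ has total variation at most $C\varepsilon$.

Where $\rho(V)>0$, the vector in the definition of $\nu_1$ is within $2\varepsilon$ of $T$. The vector in the definition of $\nu_0$ is within $4\varepsilon$ of $\xi$. Hence, with $\mathbf 1=(1,\dots,1)$,
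\[
\PP[\xi\leq x-6\varepsilon\mathbf 1]-C\varepsilon\leq\PP[T\leq x]\leq\PP[\xi\leq x+6\varepsilon\mathbf 1]+C\varepsilon.
\]
The normal distribution function is Lipschitz, so $K(T,\xi)\leq C\varepsilon$.
\end{proof}

\begin{rem}
Let $d=1$ and $n\geq2$. Student's statistic is an increasing function of $T$. Its Kolmogorov distance to Student's law with $n-1$ degrees of freedom therefore equals $K(T,T')$, where $T'$ is formed from a standard normal sample. Since $K(T',\xi)=O(1/n)$, Theorems \ref{thm:lower} and \ref{thm:upper} also apply to that distance, up to an additive $O(1/n)$.
\end{rem}

\section{The contaminated sample mean and an example}

Let $d=1$, and let $F$ be a distribution function with mean $0$ and variance $1$. In the inflated variance model, the deviations of the observations from their common mean are independent and satisfy
\[
X_k\sim(1-p_k)F+p_kF(\cdot/\sigma_k),\qquad p_k\in[0,1],\quad\sigma_k\geq1.
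\]
For $\beta>0$ put
\[
\Lambda_j(\beta)=\sum_{k=1}^n\bigl[(1-p_k)\min(1,\beta)^j+p_k\min(1,\beta\sigma_k)^j\bigr].
\]
For $n\geq2$, let $\beta_n$ be the unique solution of $\Lambda_2(\beta)=1$.

\begin{thm}\label{thm:model}
Suppose that $F$ has a nonzero absolutely continuous component. Then $K(T,\xi)\asymp\delta$. If in addition $F$ has a finite fourth moment and $n\geq2$, then
\[
K(T,\xi)\asymp\Lambda_q(\beta_n),
\]
where $q=3$ if $\int x^3\,dF\neq0$ and $q=4$ otherwise. The constants depend on $F$, but not on $n$, $(p_k)_k$ or $(\sigma_k)_k$.
\end{thm}

\begin{proof}
Let $Z\sim F$. We verify $(C_\kappa)$ by a standard argument (compare Bhattacharya and Ghosh 1978). The law of $Z$ dominates a positive multiple of the law of a variable $Z'$ which is uniform on a bounded set of positive measure.

The characteristic function of $(Z',Z'^2)$ tends to $0$ at infinity. For an interval this follows from the lemmas of van der Corput and Riemann--Lebesgue, and in general by approximation in $L^1$. Its modulus is less than $1$ away from the origin, and the covariance matrix of $(Z',Z'^2)$ is nonsingular. Hence
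\[
1-\bigl|\E[e^{i(uZ+HZ^2)}]\bigr|\geq\kappa\min(1,u^2)\geq\kappa\,\E[\min(1,u^2Z^2)]
\]
for some $\kappa>0$. Every $X_k$ then satisfies $(C_\kappa)$, and Theorem \ref{thm:upper} gives the first claim.

Suppose that $\E[Z^4]<\infty$. For $t>0$ and $r=\min(1,t)$ we have
\[
\E[\chi(tZ)^4]\asymp r^4,\qquad\E[\chi(tZ)^j]=r^j\E[Z^j]+O(r^4)\quad(j=1,2,3).
\]
Since $\Lambda_4\leq\Lambda_3$, it follows that
\[
\delta(\beta)\asymp|\Lambda_2(\beta)-1|+\Lambda_q(\beta).
\]
The choice $\beta=\beta_n$ gives $\delta\leq C\Lambda_q(\beta_n)$.

If $\beta\geq\beta_n/2$, then $\Lambda_q(\beta)\geq2^{-q}\Lambda_q(\beta_n)$. If $\beta<\beta_n/2$, we split the terms of $\Lambda_2(\beta)$ according to whether the minimum exceeds $1/2$, and find $\Lambda_2(\beta)\leq\frac14+4\Lambda_q(\beta)$. In that case $\delta(\beta)\geq c\geq c\Lambda_q(\beta_n)$. Thus $\delta\asymp\Lambda_q(\beta_n)$.
\end{proof}

We finally return to the example of Berckmoes and Molenberghs (2015). The next theorem covers all values of their exponents, including the range $b\geq1$, $a<b$, which they did not treat.

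\begin{thm}\label{thm:example}
Let $F$ have a finite fourth moment and a nonzero absolutely continuous component, and let $q$ be as in Theorem \ref{thm:model}. Take $p_k=pk^{-a}$ and $\sigma_k^2=s^2k^b$, where $0<p<1$, $s>1$ and $a,b>0$. Then $K(T,\xi)\asymp n^{-\alpha}$, with constants depending on $F,p,s,a,b$, and $\alpha$ is given as follows.
\begin{enumerate}
\item If $b<\min(a,1)$, then $\alpha=\frac q2-1-\max\bigl(0,\frac{qb}2-a\bigr)$.
\item If $a<1$ and $a\leq b$, then $\alpha=(1-a)\bigl(\frac q2-1\bigr)$.
\item If $a\geq1$ and $b\geq1$, then $\alpha=\min\bigl(\frac q2-1,\frac{a-1}b\bigr)$.
\end{enumerate}
In particular, $T$ fails to be asymptotically standard normal exactly when $a=1\leq b$.
\end{thm}

\begin{proof}
Put $s_n^2=\sum_{k\leq n}\E[X_k^2]$, so that $s_n^2\asymp n+n^{1+b-a}$. We have $\beta_n\geq1/s_n$, with equality if $\sigma_n\leq s_n$. In the first two cases $\sigma_n/s_n\to0$, and therefore
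\[
\Lambda_q(\beta_n)\asymp\frac{n+n^{1-a+qb/2}}{(n+n^{1+b-a})^{q/2}}.
\]
This gives the stated exponents.

If $a=1\leq b$, then $s_n^2\asymp n^b$. Hence $1\geq\Lambda_q(\beta_n)\geq c\sum_{n/2<k\leq n}p_k\geq c$.

If $a>1$ and $b\geq1$, then $\sum_kp_k<\infty$. So $\sum_kp_k\min(1,\beta\sigma_k)^2\to0$ as $\beta\to0$, which implies $n\beta_n^2\to1$. With $N=n^{1/b}\leq n$, we get
\[
\Lambda_q(\beta_n)\asymp n^{1-q/2}+\sum_{k\leq n}k^{-a}\min(1,k/N)^{qb/2}.
\]
The terms with $k\geq N/2$ add up to the exact order $N^{1-a}$. The others add up to at most $C\max(n^{1-q/2},N^{1-a})$. Theorem \ref{thm:model} completes the proof.
\end{proof}

For $a=b\geq1$, Berckmoes and Molenberghs (2015) found the Lindeberg index to be $ps^2/(1+ps^2)$, whatever the common value of $a$ and $b$. Under the assumptions of Theorem \ref{thm:example}, the self-normalized mean stays away from normality if this value is $1$, and approaches it at a polynomial rate if the value is larger. The index $\delta$ distinguishes the two situations.

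\section{Open questions}

{\bf Question 1.} The constant in Theorem \ref{thm:lower} is not effective, because Theorem \ref{thm:Li} is used for $\delta\geq\delta_0$. The constants in Theorems \ref{thm:expansion} and \ref{thm:local}, and in the upper bound of Theorem \ref{thm:upper}, do not rely on that result and could be computed. Is there a direct proof of \eqref{eq:intro} with an explicit constant?

\medskip

{\bf Question 2.} The induction in Theorem \ref{thm:LF} uses the triangular form of $L(V)$. Does Theorem \ref{thm:lower} remain true for $d\geq2$ if $L(V)$ is replaced by the symmetric square root of $V$?

\section*{References}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bentkus, V., Bloznelis, M., and G\"otze, F. (1996). A Berry--Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{J. Theoret. Probab.} 9, 765--796.

Berckmoes, B., Lowen, R., and Van Casteren, J. (2013). An isometric study of the Lindeberg--Feller central limit theorem via Stein's method. \emph{J. Math. Anal. Appl.} 405, 484--498.

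Berckmoes, B., and Molenberghs, G. (2015). On the asymptotic behavior of the contaminated sample mean. arXiv:1502.07181.

Bhattacharya, R. N., and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.

Egorov, V. A. (1996). On the asymptotic behavior of self-normalized sums of random variables. \emph{Theory Probab. Appl.} 41, 542--548.

Gin\'e, E., and G\"otze, F. (2004). On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. \emph{Electron. Commun. Probab.} 9, 162--171.

Gin\'e, E., G\"otze, F., and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25, 1514--1531.

Hall, P., and Barbour, A. D. (1984). Reversing the Berry--Esseen inequality. \emph{Proc. Amer. Math. Soc.} 90, 107--110.

Hall, P., and Wang, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. \emph{Ann. Probab.} 32, 1419--1437.

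Li, X., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry--Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

Shao, Q.-M. (2018). On necessary and sufficient conditions for the self-normalized central limit theorem. \emph{Sci. China Math.} 61, 1741--1748.

Trotter, H. F. (1959). An elementary proof of the central limit theorem. \emph{Arch. Math.} 10, 226--234.

Wang, S., and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.

\endgroup

\end{document}
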